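# A Short Proof of the Clustering Theorem for Optimal Sine Transform Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_n$ be the $n$-by-$n$ Toeplitz matrix generated by a positive, even, continuous $2\pi$-periodic function. Among the matrices diagonalized by the discrete sine transform, let $s(T_n)$ be the one nearest to $T_n$ in the Frobenius norm. R. Chan, Ng and Wong proved that the spectrum of $s(T_n)^{-1}T_n$ is clustered around 1. We give a short, self-contained proof under the same hypotheses, based on one telescoping sum and Bessel's inequality. It needs no description of the entries of the matrices diagonalized by the sine transform, no theorem of Weierstrass or Korovkin, and no eigenvalue interlacing. The resulting bound on the number of outlying eigenvalues holds for every $n$.

**Key Words.** Toeplitz matrix, discrete sine transform, optimal preconditioner, clustered spectrum.

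**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05.

## 1 Introduction

This paper concerns the preconditioned conjugate gradient method for symmetric positive definite Toeplitz systems $T_n\mathbf{x}=\mathbf{b}$. One looks for easily inverted matrices $P_n$ such that the spectrum of $P_n^{-1}T_n$ is *clustered around 1*. This means that, for each $\epsilon>0$, the number of eigenvalues outside $[1-\epsilon,1+\epsilon]$ stays bounded as $n$ grows.

T. Chan [5] took for $P_n$ the circulant matrix nearest to $T_n$ in the Frobenius norm $\|\cdot\|_F$. R. Chan, Ng and Wong [3] studied the analogous matrix $s(T_n)$ for the sine transform. Their main theorem [3, Theorem 4] gives clustering whenever the generating function is positive, even, continuous and $2\pi$-periodic. Their proof starts from the Toeplitz-minus-Hankel form of the matrices diagonalized by the sine transform, see Bini and Di Benedetto [1] and Boman and Koltracht [2]. It computes the entries of $s(T_n)$ and estimates them for functions in the Wiener class. Continuous functions are then reached by the Weierstrass theorem, as R. Chan and Yeung [4] had done for circulants.

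Serra [12] and Di Benedetto and Serra Capizzano [6] later treated general matrix algebras. In the Korovkin-type theory of [12], one checks that the eigenvalues of the preconditioner reproduce a few test functions with error $O(1/n)$, and extends this estimate to trigonometric polynomials. A lemma of Tyrtyshnikov [13] turns the resulting Frobenius norm bound into clustering of $T_n-s(T_n)$ around 0. Two further steps pass to continuous functions and to $s(T_n)^{-1}T_n$. For statements of these results, see [10, Lemmas 3.1 and 3.4, Theorem 4.4] and [7, §3.1].

Our aim is a direct proof of the theorem of [3]. We read the $j$th column of the sine matrix as the coefficients of a trigonometric polynomial $\phi_j$. When $\phi_j$ is multiplied by $\cos\theta-\cos\frac{j\pi}{n+1}$, only two terms survive. By Bessel's inequality, this gives
$$\|T_n-s(T_n)\|_F^2\le L^2/2$$
whenever the generating function is a Lipschitz function of $\cos\theta$ with constant $L$. A single count of eigenvectors then proves the theorem.

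Several ingredients are borrowed. Splitting off a uniformly small part of the generating function comes from [4], and counting eigenvalues with the Frobenius norm comes from [13]. The polynomials $\phi_j$ underlie the positive operators of [12]. Integrals like those in (6) below are used by Fasino, Furchì, Loi and Serra-Capizzano [7, §3.2] to prove *lower* bounds for other transforms. Combining a Lipschitz condition with a telescoping three-term recurrence is a known way to bound variances in random matrix theory, see Pastur and Shcherbina [11] and Hardy [8, Lemma 4.1]. Our contribution is to apply that device to $s(T_n)$, where it replaces both the structure theory and the Korovkin theory. None of the cited results is used in the proof.

In §2 we write the preconditioner in the basis $\phi_j$. In §3 we prove two norm estimates and the theorem. In §4 we compare the proof with earlier ones and comment on other transforms.

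## 2 The Optimal Sine Transform Preconditioner

Fix $n\ge1$ and put $\theta_j=j\pi/(n+1)$. The discrete sine transform is the symmetric orthogonal matrix $S$ with entries
$$S_{kj}=\sqrt{\frac{2}{n+1}}\,\sin k\theta_j,\qquad 1\le k,j\le n .$$
For a real matrix $A$, the preconditioner $s(A)$ minimizes $\|B-A\|_F$ over all $B=S\Lambda S$ with $\Lambda$ diagonal. Since $\|S\Lambda S-A\|_F=\|\Lambda-SAS\|_F$, the best $\Lambda$ is the diagonal part of $SAS$.

Let $\mathbf{C}_{2\pi}$ be the space of real, even, continuous $2\pi$-periodic functions, with supremum norm $\|\cdot\|_\infty$. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix. For functions we put
$$\langle u,v\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u(\theta)\overline{v(\theta)}\,d\theta,\qquad \|u\|^2=\langle u,u\rangle .$$
The Toeplitz matrix $T_n(f)$ generated by $f\in\mathbf{C}_{2\pi}$ has $(k,l)$th entry $\langle fe^{il\theta},e^{ik\theta}\rangle$, the $(k-l)$th Fourier coefficient of $f$. It is real and symmetric.

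**Definition 1** *For $f\in\mathbf{C}_{2\pi}$, let $D(f)$ be the diagonal part of $ST_n(f)S$, and let $E(f)=ST_n(f)S-D(f)$ be its off-diagonal part.*

Both matrices are symmetric and depend linearly on $f$, and
$$s(T_n(f))=SD(f)S,\qquad T_n(f)-s(T_n(f))=SE(f)S. \tag{1}$$
Because $S$ is orthogonal, the functions
$$\phi_j(\theta)=\sum_{k=1}^nS_{kj}e^{ik\theta},\qquad j=1,\dots,n,$$
are orthonormal. Expanding them gives
$$[ST_n(f)S]_{kj}=\langle f\phi_j,\phi_k\rangle . \tag{2}$$

## 3 Clustering for Toeplitz Systems

We first record the standard bounds that hold for all continuous generating functions.

**Lemma 1** *Let $f\in\mathbf{C}_{2\pi}$ have minimum $f_{\min}$ and maximum $f_{\max}$. Then the diagonal entries of $D(f)$ lie in $[f_{\min},f_{\max}]$, and $\|E(f)\|_2\le2\|f\|_\infty$.*

**Proof:** For a real unit vector $\mathbf{x}$, the function $\psi=\sum_jx_j\phi_j$ has norm 1. By (2),
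$$\mathbf{x}^tST_n(f)S\mathbf{x}=\langle f\psi,\psi\rangle\in[f_{\min},f_{\max}].$$
Coordinate vectors give the first claim. Thus the symmetric matrices $ST_n(f)S$ and $D(f)$ both have spectral norm at most $\|f\|_\infty$, which gives the second. □

The next lemma is the main step.

**Lemma 2** *Let $g\in\mathbf{C}_{2\pi}$ satisfy*
$$|g(\theta)-g(\eta)|\le L\,|\cos\theta-\cos\eta|\qquad\text{for all }\theta,\eta. \tag{3}$$
*Then $\|E(g)\|_F^2\le L^2/2$ for every $n$.*

**Proof:** We have $\sin(k-1)\theta_j+\sin(k+1)\theta_j=2\cos\theta_j\sin k\theta_j$, and $\sin k\theta_j$ vanishes for $k=0$ and $k=n+1$. So when $\phi_j$ is multiplied by $e^{i\theta}+e^{-i\theta}-2\cos\theta_j$, the coefficients of $e^{i\theta},\dots,e^{in\theta}$ are all zero. What remains is
$$2(\cos\theta-\cos\theta_j)\,\phi_j(\theta)=S_{1j}+S_{nj}e^{i(n+1)\theta}. \tag{4}$$
For $k\ne j$, the function $\phi_k$ is orthogonal to $\phi_j$. We may therefore subtract a constant from $g$ in (2):
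$$E(g)_{kj}=\langle(g-g(\theta_j))\phi_j,\phi_k\rangle,\qquad k\neq j. \tag{5}$$
Bessel's inequality, followed by (3) and (4), now yields
$$\sum_{k\ne j}E(g)_{kj}^2\le\|(g-g(\theta_j))\phi_j\|^2\le L^2\|(\cos\theta-\cos\theta_j)\phi_j\|^2=\frac{L^2}{4}\,(S_{1j}^2+S_{nj}^2). \tag{6}$$
The rows of $S$ are unit vectors, so summing over $j$ proves the lemma. □

We can now prove the theorem of Chan, Ng and Wong. Eigenvalues are counted with multiplicity.

**Theorem 1** *Let $f\in\mathbf{C}_{2\pi}$ be positive and let $\epsilon>0$. There is an $M>0$ such that, for every $n\ge1$, the matrix $s(T_n(f))^{-1}T_n(f)-I_n$ has at most $M$ eigenvalues of absolute value greater than $\epsilon$.*

**Proof:** We have $f(\theta)=F(\cos\theta)$, where $F=f\circ\arccos$ is uniformly continuous on $[-1,1]$. Let $G$ be the piecewise linear interpolant of $F$ on a grid so fine that $g(\theta)=G(\cos\theta)$ satisfies
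$$\|f-g\|_\infty\le\epsilon f_{\min}/4 .$$
Then (3) holds for any $L>0$ that bounds the absolute slopes of $G$. Neither $g$ nor $L$ depends on $n$.

By Lemma 1, the diagonal matrix $W=D(f)^{-1/2}$ exists and $\|W\|_2^2\le1/f_{\min}$. By (1),
$$s(T_n(f))^{-1}T_n(f)-I_n=SW^2E(f)S,$$
which is similar to the symmetric matrix $WE(f)W$. Suppose the latter has $m$ eigenvalues of absolute value greater than $\epsilon$, and take corresponding orthonormal eigenvectors $\mathbf{u}_1,\dots,\mathbf{u}_m$. Lemma 1 gives $\|WE(f-g)W\|_2\le\epsilon/2$, so for each $r$,
$$\|WE(g)W\mathbf{u}_r\|_2\ge\|WE(f)W\mathbf{u}_r\|_2-\frac{\epsilon}{2}>\frac{\epsilon}{2}.$$
Square and add. Since the $\mathbf{u}_r$ are part of an orthonormal basis, Lemma 2 gives
$$\frac{m\epsilon^2}{4}\le\sum_{r=1}^m\|WE(g)W\mathbf{u}_r\|_2^2\le\|WE(g)W\|_F^2\le\frac{\|E(g)\|_F^2}{f_{\min}^2}\le\frac{L^2}{2f_{\min}^2}.$$
Hence we may take $M=2L^2/(\epsilon f_{\min})^2$. □

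This is [3, Theorem 4] under its original hypotheses, so the consequences drawn there for the conjugate gradient method follow unchanged. We do not claim that this value of $M$ is sharp.

## 4 Comparisons and Concluding Remarks

The shortest proof that we can assemble from earlier work is already shorter than the proof in [3], and it also bypasses the Korovkin test. It runs as follows. For an even trigonometric polynomial $p$ and large $n$, the Toeplitz-minus-Hankel description [1, 2] shows that $T_n(p)$ differs from a matrix diagonalized by $S$ only in two fixed corner blocks. By optimality, $\|T_n(p)-s(T_n(p))\|_F$ is bounded. One then applies Tyrtyshnikov's lemma, the Weierstrass reduction, and the passage from the difference to the preconditioned matrix, as in [6, 10, 12].

The proof in §3 simplifies that argument in three places.

(i) No comparison matrix has to be constructed and shown to be diagonalized by $S$. Apart from symmetry and orthogonality, all we use about $S$ is identity (4).

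(ii) Lemma 2 does not depend on a bandwidth. Polynomial approximation is therefore unnecessary, and a polygon inscribed in the graph of $F$ takes the place of the Weierstrass theorem.

(iii) Eigenvalues are counted once, for the preconditioned matrix itself. There are no intermediate clustering statements, no splittings into low rank plus small norm, and no minimax or interlacing arguments.

The proof also adapts to other transforms. Replace $S$ by a real orthogonal matrix $U_n$, and $ST_n(f)S$ by $U_n^tT_n(f)U_n$. Suppose that there are real numbers $\lambda_j$ for which
$$B_n=U_n\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,U_n^t\quad\text{satisfies}\quad\|T_n(\cos\theta)-B_n\|_F\le\beta,$$
with $\beta$ independent of $n$. Extend $G$ by its end values outside $[-1,1]$, and subtract $G(\lambda_j)$ in (5). The Fourier coefficients of $(\cos\theta-\lambda_j)\phi_j$ of orders $1,\dots,n$ form the $j$th column of $(T_n(\cos\theta)-B_n)U_n$. Those of orders $0$ and $n+1$ are $(U_n)_{1j}/2$ and $(U_n)_{nj}/2$, and all others vanish. The computation in (6) therefore gives
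$$\|E(g)\|_F^2\le L^2\left(\beta^2+\tfrac12\right),$$
and Theorem 1 follows as before for positive $f\in\mathbf{C}_{2\pi}$.

For example, consider the cosine transform whose $j$th column is proportional to $\big[\cos\frac{(2k-1)(j-1)\pi}{2n}\big]_{k=1}^n$. It diagonalizes $B_n=T_n(\cos\theta)+\frac12(\mathbf{e}_1\mathbf{e}_1^t+\mathbf{e}_n\mathbf{e}_n^t)$, where $\mathbf{e}_k$ is the $k$th coordinate vector, so $\beta=1$ will do. Clustering for such transforms is known, see [6, 12] and, for the Wiener class, Kailath and Olshevsky [9].

## References

[1] D. Bini and F. Di Benedetto, *A New Preconditioner for the Parallel Solution of Positive Definite Toeplitz Systems*, in Proc. Second ACM Symp. Parallel Algorithms and Architectures, Crete, 1990, pp. 220–223.

[2] E. Boman and I. Koltracht, *Fast Transform Based Preconditioners for Toeplitz Equations*, SIAM J. Matrix Anal. Appl., V16 (1995), pp. 628–645.

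[3] R. Chan, M. Ng and C. Wong, *Sine Transform Based Preconditioners for Symmetric Toeplitz Systems*, Lin. Alg. Appl., V232 (1996), pp. 237–259.

[4] R. Chan and M. Yeung, *Circulant Preconditioners for Toeplitz Matrices with Positive Continuous Generating Functions*, Math. Comp., V58 (1992), pp. 233–240.

[5] T. Chan, *An Optimal Circulant Preconditioner for Toeplitz Systems*, SIAM J. Sci. Statist. Comput., V9 (1988), pp. 766–771.

[6] F. Di Benedetto and S. Serra Capizzano, *A Unifying Approach to Abstract Matrix Algebra Preconditioning*, Numer. Math., V82 (1999), pp. 57–90.

[7] D. Fasino, D. Furchì, V. Loi and S. Serra-Capizzano, *Matrix Algebras with Orthogonal Cauchy-like Transforms and Toeplitz Approximation: A Negative Result*, arXiv:2610.16723, 2026.

[8] A. Hardy, *Polynomial Ensembles and Recurrence Coefficients*, arXiv:1709.01287, 2017.

[9] T. Kailath and V. Olshevsky, *Displacement Structure Approach to Discrete-Trigonometric-Transform Based Preconditioners of G. Strang Type and of T. Chan Type*, SIAM J. Matrix Anal. Appl., V26 (2005), pp. 706–734.

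[10] K. Kumar, M. Namboodiri and S. Serra-Capizzano, *Korovkin Results and Frobenius Optimal Approximants for Infinite Dimensional Bounded Linear Operators*, arXiv:1204.1696, 2012.

[11] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, Amer. Math. Soc., Providence, RI, 2011.

[12] S. Serra, *A Korovkin-type Theory for Finite Toeplitz Operators via Matrix Algebras*, Numer. Math., V82 (1999), pp. 117–142.

[13] E. Tyrtyshnikov, *A Unifying Approach to Some Old and New Theorems on Distribution and Clustering*, Lin. Alg. Appl., V232 (1996), pp. 1–43.
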